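# Short proofs for cross-validation with contaminated data in kernel density estimation

Claude

*Autonomous unpublished manuscript*

**Abstract** Żychaluk and Patil proposed adding a small noise to tied data before cross-validation. We give a short, elementary proof of their equivalence theorem: if the noise shrinks fast enough, it changes the integrated square error negligibly, almost surely and uniformly over bandwidths of order $n^{-1/5}$. The kernel is compactly supported and Hölder continuous, and the density has a continuous, square integrable second derivative. For a twice continuously differentiable kernel and a density with a continuous, square integrable third derivative, we also give a self-contained proof of their central limit theorem for the bandwidth, and correct its variance.

**Keywords** Cross-validation · Ties · Kernel density estimator · Integrated square error

## 1 Introduction

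Least squares cross-validation selects an asymptotically optimal bandwidth for a kernel density estimator (Hall 1983; Stone 1984), and Hall and Marron (1987) found the limit law of its error. Rounding can destroy these properties. When there are enough ties, the criterion tends to $-\infty$ as the bandwidth tends to zero (Silverman 1986, p. 51; Chiu 1991).

Żychaluk and Patil (2008), referred to below as ŻP, remove the ties by adding noise. Their main equivalence theorem (Theorem 1 there) says that the noise has a uniformly negligible effect on the integrated square error. Their Theorem 3 says that the selected bandwidth is asymptotically normal. Jang and Loh (2010) use the same device to find a pilot bandwidth for grouped data, and Nagler (2017) studies it for discrete variables. We know of no later proof of either theorem of ŻP.

ŻP prove the equivalence theorem by expanding squared norms into single and double sums, projecting the double sums, and applying Rosenthal's inequality to the pieces. We instead treat the estimator as an average of bounded independent vectors in $L^2$. One counting argument then replaces all the projections and martingale inequalities, and it covers continuous and discretised data together. It gives the theorem for the full range of noise levels, with a rate.

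Their proof of asymptotic normality combines moment bounds of all orders with intermediate results of Hall and Marron (1987). We observe that the kernel is smooth enough for the criterion to be differentiated once more. A variance bound and the Cauchy–Schwarz inequality then supply all the uniformity needed, and the only limit theorem quoted is the martingale central limit theorem. The variance printed in ŻP is incorrect, so we prove this theorem with the correct variance (Sect. 4.2). For both theorems we state integrability conditions that ŻP leave implicit (Remark 1).

The individual tools are classical. High moments on a grid of bandwidths appear in Marron and Härdle (1986), and kernel estimators are treated as Banach space valued sums in, for example, Mason (2008). The linearisation of the bandwidth follows Hall and Marron (1987) and ŻP. The decomposition of double sums is due to Hoeffding (1948), and Lemma 4 adapts the martingale argument of Hall (1984).

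## 2 Definitions

Let $X_1,\dots,X_n$ be independent with density $f$, and let the kernel $K$ be an even, compactly supported probability density. We write $\|\cdot\|$ and $\langle\cdot,\cdot\rangle$ for the norm and inner product of $L^2(\mathbb R)$, and put

$$R(G)=\|G\|^2,\qquad G_h(x)=h^{-1}G(x/h),\qquad \kappa=\int x^2K(x)\,dx,\qquad \eta=n^{-1/5}.$$

The letter $C$ denotes constants that depend on neither $n$ nor $h$. The estimator and its errors are

$$\hat f_X=\frac1n\sum_{i=1}^nK_h(\cdot-X_i),\qquad \mathrm{ISE}_X(h)=\|\hat f_X-f\|^2,\qquad \mathrm{MISE}_X(h)=E\,\mathrm{ISE}_X(h).$$

### 2.1 Discretisation and contamination

Fix $\gamma>0$. Let $U_1,\dots,U_n$ be independent of each other and of the data, with an even, compactly supported density $f_U$. The contaminated sample is formed in one of two ways.

*Case (i), continuous data.* Put $Y_i=X_i+n^{-\gamma}U_i$ and $\gamma_0=1/5$.

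*Case (ii), discretised data.* Divide the line into cells $[j\Delta,(j+1)\Delta)$, where $\Delta=Dn^{-\gamma}$. Let $\tilde X_i$ be the midpoint of the cell containing $X_i$, and let $f_U$ be uniform on $[-D/2,D/2]$. Put $Y_i=\tilde X_i+n^{-\gamma}U_i$ and $\gamma_0=2/5$.

In both cases the pairs $W_i=(X_i,Y_i)$ are independent and identically distributed for each $n$, and

$$|Y_i-X_i|\le Cn^{-\gamma}.\tag{1}$$

The density $g$ of $Y_i$ is $(f_U)_{n^{-\gamma}}*f$ in case (i). In case (ii) it equals, on each cell, the average of $f$ over that cell. Thus $\sup g\le\sup f$.

### 2.2 Cross-validation with the contaminated sample

Let $\hat f_Y$ be the estimator computed from the $Y_i$, and let $\mathrm{ISE}_Y(h)=\|\hat f_Y-g\|^2$. With $K^*=K*K-2K$, the cross-validation score is

$$M_Y(h)=\frac1{n^2}\sum_{i,j}K^*_h(Y_i-Y_j)+\frac{2K(0)}{nh}=\frac{R(K)}{nh}+\frac1{n^2}\sum_{i\ne j}K_h^*(Y_i-Y_j).\tag{2}$$

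The score $M_X$ is defined in the same way. We denote by $\hat h_{Y,\mathrm{cv}}$, $\hat h_{X,\mathrm{cv}}$ and $\hat h_{X,\mathrm{opt}}$ any measurable minimisers of $M_Y$, $M_X$ and $\mathrm{ISE}_X$ over the interval $I_n$ in A3 below.

## 3 Main results

The proofs are collected in the Appendix. We use the following assumptions.

- (A1) $f$ has two continuous derivatives and $f''\in L^2$.
- (A2) $f$ has three continuous derivatives and $f'''\in L^2$.
- (A3) Bandwidths lie in $I_n=[b_1\eta,b_2\eta]$, where $0<b_1<b_2$ are fixed.
- (A4) $K$ is Hölder continuous with exponent $\alpha\in(0,1]$.
- (A5) $K$ has two continuous derivatives on $\mathbb R$.

The Fourier transform of $f$ is bounded. Hence, under A1 or A2, Plancherel's theorem shows that $f$ and its lower derivatives are also in $L^2$. The transform is then integrable, so $f$ is bounded.

*Remark 1* ŻP list only differentiability conditions on $f$, but their proofs also use integrability. Their proof of Theorem 1 uses the bound $\|K_h*f-f\|\le Ch^2$, which forces $f''\in L^2$ by Fatou's lemma. Section 4.1 shows that the theorem is false if this condition is simply dropped.

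For their Theorem 3 they assume six continuous derivatives and integrate Taylor remainders over the line. Our A2 holds whenever $f^{(6)}$ is square integrable or bounded. The bounded case follows from the inequality $\|f'''\|^2\le C\|f\|_1\|f^{(6)}\|_\infty$ (Nirenberg 1959).

### 3.1 Criterion functions

The first result is Theorem 1 of ŻP, with a rate added.

**Theorem 1** *Assume* A1, A3 *and* A4. *In either case, let $\gamma>\gamma_0$ and put $\theta=\alpha(\gamma-\gamma_0)$. Then for every $\varepsilon>0$,*

$$\sup_{h\in I_n}\left|\frac{\mathrm{ISE}_X(h)-\mathrm{ISE}_Y(h)}{\mathrm{MISE}_X(h)}\right|=O(n^{-\theta+\varepsilon})\quad\text{almost surely}.$$

*In particular, the supremum tends to zero almost surely. The same holds with $\|\hat f_Y-f\|^2$ in place of $\mathrm{ISE}_Y(h)$.*

### 3.2 Cross-validation bandwidth

Define

$$c=\left(\frac{R(K)}{\kappa^2R(f'')}\right)^{1/5},\qquad \lambda=\frac{5R(K)}{c^3},\qquad A(x)=-\{x\,(K*K)(x)\}',\qquad B(x)=-\{xK^*(x)\}'.$$

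Let $V=(U_1-U_2)/c$ if $\gamma=1/5$, and let $V=0$ if $\gamma>1/5$. Put

$$J=E\int\{A(z)-B(z+V)\}^2dz,\qquad \sigma^2=\frac{2R(f)J}{c^3}+4\kappa^2c^2\operatorname{Var}f''(X_1).$$

The second result is Theorem 3 of ŻP, with the variance corrected.

**Theorem 2** *Assume* A2, A3 *and* A5, *with $b_1<c<b_2$. In either case, if $\gamma\ge\gamma_0$, then*

$$n^{3/10}(\hat h_{Y,\mathrm{cv}}-\hat h_{X,\mathrm{opt}})\to N(0,\sigma^2/\lambda^2)\quad\text{in distribution}.$$

Let $K_1(x)=xK'(x)$. Then $A-B=-2(K+K_1)$, and integration by parts gives $R(K+K_1)=R(K_1)$. For $\gamma>1/5$ we therefore have

$$\sigma^2=\left(\frac2c\right)^3R(f)R(K_1)+(2\kappa c)^2\left\{\int (f'')^2f-R(f')^2\right\},\tag{3}$$

which does not involve the noise. In that range the two cross-validation bandwidths agree to the order of their fluctuations.

**Corollary 1** *Under the assumptions of Theorem 2, if also $\gamma>1/5$, then $n^{3/10}(\hat h_{Y,\mathrm{cv}}-\hat h_{X,\mathrm{cv}})\to0$ in probability.*

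## 4 Examples

This section explains the differences between our statements and those of ŻP. It is not used in the proofs.

### 4.1 An oscillating density

Take case (i) with $\gamma>1/5$, uniform noise and the triangular kernel. Let $\phi$ be a smooth even density supported in $[-1/2,1/2]$, let $t_j=2^{j!}$, and put

$$f(x)=\sum_{j\ge1}2^{-j}\phi(x-j)\{1+\sin(t_j(x-j))\}.$$

This density is bounded and infinitely differentiable. Take $n=t_k^{10}$ and $h=b_1\eta$, and let $q$ be the sum of the sine terms with $j>k$. Then $\|q\|$ is of exact order $2^{-k}$.

Each sine term has integral zero, so integration by parts shows that $q$ has a primitive of norm $O(1/t_{k+1})$. Both $K$ and $f_U$ have bounded variation. Hence convolution with $K_h$, or with the noise density, reduces the norm of $q$ to $O(n^\gamma/t_{k+1})=O(1/t_k)$. The same convolutions move $f-q$ by $O(\eta\|(f-q)'\|)=O(1/t_k)$.

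It follows that $g$, $K_h*f$ and $K_h*g$ all lie within $O(1/t_k)$ of $f-q$. Both estimators have integrated variance $O(\eta^4)$. Therefore $\mathrm{ISE}_X/\mathrm{MISE}_X\to1$ and $\mathrm{ISE}_Y/\mathrm{MISE}_X\to0$ in probability as $k\to\infty$. Differentiability alone is thus insufficient for Theorem 1.

### 4.2 Comparison of the variance formulae

For $\gamma>\gamma_0$, ŻP give (3) as the limiting variance. They omit the factor $\lambda^{-2}$, and their formula for $c$ has $4\kappa$ in place of $\kappa^2$. A change of units confirms that the factor is needed. Multiplying the data, the noise and $I_n$ by $s$ must multiply the variance of a bandwidth by $s^2$. It multiplies (3) by $s^{-4}$ and $\lambda^{-2}$ by $s^6$.

For $\gamma=\gamma_0$ they add further terms, including one proportional to $EU_1^2$. In case (i) this term comes from a Taylor expansion in $n^{-\gamma}U_i/h$, which does not tend to zero at $\gamma=1/5$. The true variance is bounded over all noise laws, because $J\le(\|A\|+\|B\|)^2$. In case (ii), Theorem 2 shows that no further term arises.

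## Appendix

We first record two elementary bounds. Let $G$ be integrable and compactly supported, and let $\varphi$ and its first $r$ derivatives be in $L^2$. Taylor's formula with integral remainder and Minkowski's inequality give

$$\Big\|G_s*\varphi-\sum_{j<r}\frac{(-s)^j}{j!}\Big(\int x^jG\Big)\varphi^{(j)}\Big\|\le Cs^r\|\varphi^{(r)}\|.\tag{4}$$

Next, suppose that $\varphi$ is absolutely continuous on each cell and has a zero in each. On a given cell, $\varphi^2$ is at most $\Delta$ times the integral of $(\varphi')^2$ over that cell. Hence

$$\|\varphi\|\le\Delta\|\varphi'\|,\tag{5}$$

where the derivative is taken inside the cells.

Put $e=g-f$. In case (i), apply (4) with $G=f_U$ and $r=2$. In case (ii), $e$ has mean zero and derivative $-f'$ on each cell, so (5) applies. We obtain

$$\|e\|\le Cn^{-2\gamma}\ \text{ in case (i)},\qquad \|e\|\le Cn^{-\gamma}\ \text{ in case (ii)}.\tag{6}$$

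**Lemma 1** *For each $n$, let $\xi_1,\dots,\xi_n$ be independent random functions from $[b_1,b_2]$ to $L^2$. Suppose that, for fixed $\theta,\alpha>0$,*

$$\|\xi_i(b)\|\le C,\qquad \|\xi_i(b)-\xi_i(b')\|\le Cn^\theta|b-b'|^\alpha.$$

*Then for every $\varepsilon>0$, almost surely,*

$$\sup_b\Big\|\frac1n\sum_i\{\xi_i(b)-E\xi_i(b)\}\Big\|=O(n^{-1/2+\varepsilon}).$$

*Proof* After doubling $C$, we may assume $E\xi_i(b)=0$. For fixed $b$ and a positive integer $k$,

$$E\Big\|\sum_i\xi_i\Big\|^{2k}=\sum_{i_1,\dots,i_{2k}}E\big[\langle\xi_{i_1},\xi_{i_2}\rangle\cdots\langle\xi_{i_{2k-1}},\xi_{i_{2k}}\rangle\big].$$

A term vanishes if some index occurs exactly once. Every other term has at most $k$ distinct indices, so there are at most $k^{2k}n^k$ such terms, each bounded by $C^{2k}$. Markov's inequality gives

$$P\Big(\Big\|\frac1n\sum_i\xi_i(b)\Big\|>n^{-1/2+\varepsilon}\Big)\le (Ck)^{2k}n^{-2k\varepsilon}.$$

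Take an equally spaced grid of mesh $n^{-(\theta+1)/\alpha}$, and choose $k$ with $2k\varepsilon>1+(\theta+1)/\alpha$. The union bound and the Borel–Cantelli lemma prove the claim on the grid. Moving $b$ to the nearest grid point changes the average by $O(1/n)$. □

*Proof of Theorem 1* Write $h=b\eta$. Since $K$ is Hölder continuous and compactly supported,

$$\eta^{1/2}\|K_h(\cdot-y)-K_h(\cdot-x)\|\le C\Big|\frac{y-x}{\eta}\Big|^\alpha,\qquad \eta^{1/2}\|K_{b\eta}-K_{b'\eta}\|\le C|b-b'|^\alpha.$$

Also $\eta^{1/2}\|K_h\|\le C$, and (1) gives $|(Y_i-X_i)/\eta|^\alpha\le Cn^{-\theta}$. So Lemma 1 applies to both

$$\eta^{1/2}K_h(\cdot-X_i)\qquad\text{and}\qquad n^\theta\eta^{1/2}\{K_h(\cdot-Y_i)-K_h(\cdot-X_i)\}.$$

Put $u=\hat f_X-f$ and $v=\hat f_Y-g$. By (4) and (6),

$$\|Eu\|=\|K_h*f-f\|\le C\eta^2,\qquad \|E(v-u)\|=\|K_h*e-e\|\le2\|e\|\le C\eta^2n^{-\theta}.$$

Since $(n\eta)^{-1/2}=\eta^2$, Lemma 1 now gives, almost surely and uniformly on $I_n$,

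$$\|u\|=O(\eta^2n^{\varepsilon/2}),\qquad \|v-u\|=O(\eta^2n^{-\theta+\varepsilon/2}).$$

Consequently

$$|\mathrm{ISE}_Y-\mathrm{ISE}_X|\le\|v-u\|\,(2\|u\|+\|v-u\|)=O(\eta^4n^{-\theta+\varepsilon}).$$

The denominator is at least the integrated variance:

$$\mathrm{MISE}_X(h)\ge \frac{R(K_h)-R(K_h*f)}{n}\ge\eta^4\Big\{\frac{R(K)}{b_2}-\eta R(f)\Big\}.$$

This proves the first assertion. For $v=\hat f_Y-f$, the only change is that $E(v-u)=K_h*e$. □

*Proof of Theorem 2* We use Lemmas 2–5 below. With $h=b\eta$, define

$$S_{\rm cv}(b)=\eta^{-4}hM_Y'(h),\qquad S_{\rm opt}(b)=\eta^{-4}h\,\mathrm{ISE}_X'(h),\qquad m(b)=\kappa^2R(f'')b^4-\frac{R(K)}b.$$

The function $m$ is strictly increasing, with $m(c)=0$ and $m'(c)=c\lambda$. Let $S$ be either of the two processes, let $Z=\eta^{-1/2}(S-ES)$, and let $\hat h=\hat b\eta$ be the corresponding minimiser. By Lemma 2, uniformly on $[b_1,b_2]$,

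$$S=m+\eta^{1/2}Z+O(\eta).\tag{7}$$

By Lemma 3, both $Z(c)$ and $T=(\int_{b_1}^{b_2}Z'(b)^2\,db)^{1/2}$ are $O_P(1)$. The Cauchy–Schwarz inequality gives

$$|Z(b)-Z(c)|\le T|b-c|^{1/2}\quad\text{for all }b.\tag{8}$$

Hence $\sup|S-m|\to0$ in probability. With probability tending to one, $S(b_1)<0<S(b_2)$, so that $\hat b$ is an interior point and $S(\hat b)=0$. It follows that $m(\hat b)\to0$, and thus $\hat b\to c$, in probability.

Evaluating (7) at $\hat b$ and using (8), we get

$$0=\{c\lambda+o_P(1)\}(\hat b-c)+\eta^{1/2}\{Z(c)+o_P(1)\}.$$

Therefore

$$n^{3/10}(\hat h-c\eta)=\eta^{-1/2}(\hat b-c)=-\frac{Z(c)}{c\lambda}+o_P(1).\tag{9}$$

Subtract the two versions of (9) and apply Lemma 5. □

### Notation

From now on the assumptions of Theorem 2 are in force, and all bounds are uniform in $h\in I_n$.

Let $\mathcal G$ be the class of continuous, even, compactly supported functions with integral zero. By (6), $\|e\|=O(\eta^2)$. Together with (4), this gives, for each $G\in\mathcal G$,

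$$\Big\|G_h*f-\tfrac12h^2\Big(\int x^2G\Big)f''\Big\|=O(\eta^3),\qquad \|G_h*f\|+\|G_h*g\|=O(\eta^2).\tag{10}$$

For an even, compactly supported $G\in C^1$, put $\dot G=-(xG)'$. Then

$$\dot G\in\mathcal G,\qquad h\,\partial_hG_h=(\dot G)_h,\qquad \int x^2\dot G=2\int x^2G.$$

In particular, $\dot K$, $A$ and $B=A-2\dot K$ belong to $\mathcal G\cap C^1$. Their second moments are $2\kappa$, $4\kappa$ and $0$, respectively.

Define

$$Q_Y(G)=\frac1{n^2}\sum_{i\ne j}G_h(Y_i-Y_j),\qquad L(G)=\frac1n\sum_i(G_h*f)(X_i),$$

and define $Q_X$ like $Q_Y$. Expanding the square gives $\mathrm{ISE}_X=R(K)/(nh)+Q_X(K*K)-2L(K)+R(f)$. Differentiating this identity and (2), we find

$$S_{\rm cv}=-\frac{R(K)}b+\eta^{-4}Q_Y(B),\qquad S_{\rm opt}=-\frac{R(K)}b+\eta^{-4}\{Q_X(A)-2L(\dot K)\}.\tag{11}$$

For a symmetric function $\psi$, write

$$\bar\psi(w,w')=\psi(w,w')-E\psi(w,W_1)-E\psi(W_1,w')+E\psi(W_1,W_2).$$

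Taking $\psi(W_i,W_j)=G((Y_i-Y_j)/h)$ gives Hoeffding's decomposition

$$Q_Y(G)-EQ_Y(G)=\frac{2(n-1)}{n^2}\sum_i\{(G_h*g)(Y_i)-E(G_h*g)(Y_i)\}+\frac2{n^2h}\sum_{i<j}\bar\psi(W_i,W_j).\tag{12}$$

We call the two terms the linear and quadratic parts. All the summands are uncorrelated, and $E\bar\psi^2\le E\psi^2$. The same identity holds with $X,f$ in place of $Y,g$.

**Lemma 2** *We have $\|B_h*g\|=O(\eta^3)$. Moreover, $ES(b)=m(b)+O(\eta)$ for both processes.*

*Proof* By (10), $\|B_h*f\|=O(\eta^3)$, so for the first claim it suffices to bound $B_h*e$. In case (i), two applications of (4) give

$$\|B_h*e\|\le Ch\|e'\|\le Chn^{-2\gamma}\|f'''\|=O(\eta^3).$$

In case (ii), the primitive $e_1(x)=\int_0^xe$ vanishes at every cell boundary. By (5),

$$\|B_h*e\|=\|(B_h)'*e_1\|\le Ch^{-1}\Delta\|e\|=O(\eta^3).$$

Since $B$ is even, it follows that

$$\langle B_h*g,g\rangle-\langle B_h*f,f\rangle=\langle B_h*(f+g),e\rangle=O(\eta^5).$$

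Now $EQ_Y(B)=(1-1/n)\langle B_h*g,g\rangle$, a similar formula holds for $Q_X$, and $1/n=\eta^5$. So both $EQ_Y(B)$ and $E\{Q_X(A)-2L(\dot K)\}$ equal $\langle B_h*f,f\rangle+O(\eta^5)$. Finally, $A=2\dot K*K$, and (4) gives

$$\langle B_h*f,f\rangle=2\langle\dot K_h*f,\,K_h*f-f\rangle=\kappa^2h^4R(f'')+O(\eta^5).$$

Substitution in (11) completes the proof. □

**Lemma 3** *For both processes, $Z$ is continuously differentiable and $EZ(b)^2+EZ'(b)^2\le C$.*

*Proof* Let $G\in\mathcal G$. Since $g$ is bounded, (10) and (12) give

$$\operatorname{Var}Q_Y(G)\le \frac Cn\|G_h*g\|^2+\frac{C}{n^2h}=O(\eta^9).$$

The same bound holds for $Q_X(G)$ and $L(G)$. By (11), $Z(b)$ is $\eta^{-9/2}$ times a fixed linear combination of such variables, centred. So is $bZ'(b)$, because applying $b\,\partial_b$ only replaces each $G\in\{A,B,\dot K\}$ by $\dot G\in\mathcal G$. For fixed $n$ the derivatives are bounded, so differentiation commutes with expectation. □

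**Lemma 4** *Let $a$ be a fixed function with $Ea(X_1)=0$ and $Ea(X_1)^2<\infty$. Let $H=H_n$ be symmetric, and suppose that for all $w$,*

$$EH(w,W_1)=0,\qquad |H|\le C,\qquad E|H(w,W_1)|\le C\eta.$$

*If $EH(W_1,W_2)^2/\eta\to2\tau^2$, then, in distribution,*

$$\frac1{\sqrt n}\sum_ja(X_j)+\frac1{n\sqrt\eta}\sum_{i<j}H(W_i,W_j)\to N\big(0,\,Ea(X_1)^2+\tau^2\big).$$

*Proof* We use the martingale central limit theorem (Hall and Heyde 1980, Corollary 3.1 and the remarks following it). It states that the row sums of a square integrable martingale difference array $(d_j)$ converge in law to $N(0,s^2)$ under two conditions. The sum of the conditional variances must tend in probability to the constant $s^2$, and Lindeberg's condition $\sum_jE[d_j^2\,1(|d_j|>\varepsilon)]\to0$ must hold for every $\varepsilon>0$.

Take $d_j=n^{-1/2}a(X_j)+q_j$, where $q_j=n^{-1}\eta^{-1/2}\sum_{i<j}H(W_i,W_j)$. Given $W_j$, the summands of $q_j$ are independent and centred. Hence

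$$Eq_j^4\le Cn^{-4}\eta^{-2}(n\eta+n^2\eta^2)=O(n^{-2}).$$

Thus $(q_j)$ satisfies Lindeberg's condition. So does $(n^{-1/2}a(X_j))$, and therefore so does $(d_j)$.

Put $r(w)=E[H(w,W_1)a(X_1)]$ and $\Gamma(w,w')=E[H(w,W_1)H(w',W_1)]$. The sum of the conditional variances is

$$Ea(X_1)^2+\frac2{n^{3/2}\eta^{1/2}}\sum_i(n-i)r(W_i)+\frac1{n^2\eta}\sum_i(n-i)\Gamma(W_i,W_i)+\frac2{n^2\eta}\sum_{i<k}(n-k)\Gamma(W_i,W_k).$$

Since $Er(W_1)=0$ and $E\Gamma(w,W_1)=0$, its mean tends to $Ea(X_1)^2+\tau^2$, and the terms within each sum are uncorrelated.

By the Cauchy–Schwarz inequality, $r(w)^2\le C\eta\,E[|H(w,W_1)|a(X_1)^2]$, so $Er(W_1)^2\le C\eta^2$. Also $|\Gamma|\le C\eta$ and $E|\Gamma(W_1,W_2)|\le C\eta^2$, so $E\Gamma(W_1,W_2)^2\le C\eta^3$. The three random terms therefore have variances $O(\eta)$, $O(1/n)$ and $O(\eta)$, all of which tend to zero. □

**Lemma 5** *$Z_{\rm opt}(c)-Z_{\rm cv}(c)\to N(0,c^2\sigma^2)$ in distribution.*

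*Proof* Put $h=c\eta$ and insert (12) in (11). The linear part of $Z_{\rm opt}(c)$, including the term $L(\dot K)$, is $\eta^{-9/2}$ times the centred sample mean of

$$2(1-1/n)A_h*f-2\dot K_h*f.$$

By (10), this function is within $O(\eta^3)$ of $2\kappa h^2f''$ in $L^2$. The corresponding function for $Z_{\rm cv}(c)$ is $2(1-1/n)B_h*g$, which has norm $O(\eta^3)$ by Lemma 2. A function of norm $O(\eta^3)$ contributes variance $O(\eta^{-9}n^{-1}\eta^6)=O(\eta^2)$.

Up to $o_P(1)$, the difference $Z_{\rm opt}(c)-Z_{\rm cv}(c)$ is therefore the statistic of Lemma 4, with

$$a=2\kappa c^2\{f''-Ef''(X_1)\},\qquad H=\frac2c\,\bar\psi,\qquad \psi(W_1,W_2)=A\Big(\frac{X_1-X_2}h\Big)-B\Big(\frac{Y_1-Y_2}h\Big).$$

We have $|\psi|\le C$, and $E|\psi(w,W_1)|\le C\eta$ because $f$ and $g$ are bounded. The same bounds follow for $H$, and $E\bar\psi^2=E\psi^2+O(\eta^2)$. It remains to evaluate $E\psi^2$.

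If $\gamma=1/5$, then $(Y_1-Y_2)/h=(X_1-X_2)/h+V$, with $V$ independent of the data. If $\gamma>1/5$, then

$$E\Big\{B\Big(\frac{Y_1-Y_2}h\Big)-B\Big(\frac{X_1-X_2}h\Big)\Big\}^2=o(\eta).\tag{13}$$

Indeed, by (1) the difference in braces is uniformly $o(1)$, and it vanishes outside the event $|X_1-X_2|\le Ch$, which has probability $O(\eta)$.

The density $p$ of $X_1-X_2$ is bounded and continuous, with $p(0)=R(f)$. In both situations, dominated convergence gives

$$h^{-1}E\psi^2=E\int\{A(z)-B(z+V)\}^2p(hz)\,dz+o(1)\to R(f)J.$$

Thus Lemma 4 applies with $\tau^2=2R(f)J/c$, and $Ea(X_1)^2+\tau^2=c^2\sigma^2$. □

*Proof of Corollary 1* Lemmas 2 and 3 also hold for $Y=X$, when $e=0$. Hence so does (9). In the difference between the contaminated and uncontaminated versions of $Z_{\rm cv}(c)$, the linear parts have variance $O(\eta^2)$, as in Lemma 5. The quadratic part has variance at most $C/\eta$ times the left side of (13), which tends to zero. Subtracting the two versions of (9) gives the result. □
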